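# Principal-Agent Boolean Games Can Require a Continuum of Private Offers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a principal-agent Boolean game, a principal pays agents according to the variables she observes, and wants a Boolean objective to hold in every equilibrium. We let her draw contracts at random and offer them privately, together with private messages. We ask whether finitely many offers always come close to the best she can guarantee across all Bayes–Nash equilibria. They do not. For every $\varepsilon>0$ there is a finite two-agent game in which a continuum of offers secures the objective with probability $1$, while no finite or countable scheme guarantees more than $\varepsilon$. The continuum guarantee does not depend on strategies being measurable, and it is stable under approximate equilibrium. The same gap occurs with three agents and one observable variable, and in information design with two receivers and a binary state. The proof rests on the refutation of the Aldous–Lyons conjecture and does not exhibit the game. Conversely, any example with the same regularity and locality properties refutes that conjecture. For exact equilibria in measurable strategies, we also give an explicit open set of eight-variable games in which the two guarantees are $1$ and $0$.

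## 1 Introduction

A principal who hires several agents faces two difficulties. She cannot see everything they do, and a contract that supports the behaviour she wants may also support behaviour she does not want. Hyland, Gutierrez and Wooldridge [2023] capture both in *principal-agent Boolean games*. Agents set Boolean variables, payments depend only on an observable subset of them, and A-Nash Contractibility asks for a contract under which equilibria exist and all of them satisfy a given formula.

Their contracts are deterministic and public. A principal can often do better by drawing contracts at random and telling each agent only his own offer, since uncertainty about the other offers can destroy unwanted equilibria [Halac et al., 2021]. This raises a question that comes before any algorithm: which schemes does she need to consider? If she may choose the equilibrium, the revelation principle says that one message per action is enough [Myerson, 1982]. If she must plan for the worst equilibrium, that principle fails. One would still expect large finite schemes to approach the optimum. They do for a correlated solution concept [Bergemann et al., 2024], and they approach every scheme that has a density (Proposition 1).

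We show that, for Bayes–Nash equilibrium, finite schemes can lose essentially everything.

Theorem 1 gives an explicit open set of two-agent games in which finite schemes guarantee probability $0$ and a continuum of offers guarantees $1$. It builds on an example of Hellman [2014]. The unwanted behaviour disappears there only because it cannot be described by measurable strategies, which a cautious principal might not find reassuring.

Theorem 2, our main result, removes that objection. For each $\varepsilon>0$ it gives a two-agent game in which finite schemes guarantee at most $\varepsilon$. Under a continuum scheme, the objective follows in each state from the best responses of boundedly many types. The game makes the agents test whether their own beliefs encode a group action with no finite approximation. Such actions exist by the work of Bowen, Chapman, Lubotzky and Vidick. Our main technical step shows that any finite system of beliefs that nearly passes the tests, however diffuse or unevenly weighted, can be rounded to a finite action.

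## 2 Related Work

**Boolean Games:** Wooldridge et al. [2013] study taxation schemes for Boolean games, and Harrenstein et al. [2017] study which equilibria such schemes can remove. Hyland et al. [2023] add hidden variables. We use their model, with private random offers in place of one public contract.

**Private Offers and Information Design:** Cacciamani et al. [2024] compute near-optimal randomised contracts when the principal selects the equilibrium. Worst-equilibrium design has been solved for team production [Halac et al., 2021] and for binary-action supermodular games [Morris et al., 2024]. Bergemann et al. [2024] point out that this literature lacked a general approximation theorem, and they supply one for belief-invariant Bayes correlated equilibrium. For Bayes–Nash equilibrium, finite approximation under absolute continuity follows from the method of Milgrom and Weber [1985]; see also [arXiv:2612.43542]. Our results show that it fails without such a hypothesis.

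**Measurability of Equilibria:** Simon [2003], Hellman [2014], and Simon and Tomkowicz [2018] construct Bayesian games with no measurable equilibrium or approximate equilibrium. The type space and parity argument in Theorem 1 follow Hellman. Theorem 2 does not use this phenomenon.

**Finite Approximation of Networks:** Aldous and Lyons [2007] asked whether every unimodular random network is a local limit of finite ones. Bowen et al. [2024; 2025] proved that the answer is no, and we use their results as a black box. Our rounding argument borrows from Kun [2016] and Kun and Thom [2019] the idea of improving almost invariant sets to split a graph into pieces. Eliciting higher-order beliefs by quadratic scoring is also a known device [Dekel et al., 2006].

## 3 Preliminaries

**Boolean Games:** A game $B=(N,\Phi,(\Phi_i),(\gamma_i),(c_i))$ has agents $N$ and a finite set $\Phi$ of Boolean variables, partitioned into the sets $\Phi_i$. An *action* of agent $i$ is a valuation of $\Phi_i$. He has a goal formula $\gamma_i$ and a cost function $c_i:\mathbb B^\Phi\to\mathbb Q_{\ge0}$. The principal observes the variables in $\mathcal O\subseteq\Phi$ and has an objective $\varphi$, a formula over $\Phi$. A *contract* for $i$ is a function $\kappa_i:\mathbb B^{\mathcal O}\to\mathbb R_{\ge0}$.

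Throughout this paper every goal is $\top$. Up to a constant, an agent's utility is then his payment minus his cost, and he maximises its expectation. Our examples therefore do not depend on how lexicographic preferences are extended to lotteries.

**Private Offers:** A *scheme* $\Sigma$ consists of standard Borel type spaces $T_i$, a probability measure $\pi$ on $\prod_iT_i$, and bounded measurable maps assigning a contract to each type. The principal commits to $\Sigma$, draws the types from $\pi$, and tells each agent his own type. An *offer* is thus a contract with a message. A scheme is *finite* if every $T_i$ is finite.

**Equilibria and Guarantees:** A strategy is a measurable map from types to mixed actions. A strategy profile is a *$\delta$-equilibrium* if no agent can raise his ex ante expected utility by more than $\delta$. It is an *equilibrium* if this holds with $\delta=0$, that is, if almost every type best responds.

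The *guarantee* $\mathrm{val}(\Sigma)$ is the infimum of $\Pr[\varphi]$ over the equilibria of $\Sigma$, and is $0$ if there are none. Let $\mathrm{val}_{\rm fin}$ and $\mathrm{val}_{\rm all}$ be its suprema over finite schemes and over all schemes.

## 4 The Finite Approximation Problem

We study the following question.

> **Finite Approximability:**
> *Given:* Game $B$, observable set $\mathcal O$, formula $\varphi$.
> *Question:* Is $\mathrm{val}_{\rm fin}=\mathrm{val}_{\rm all}$?

Many infinite schemes bring no advantage. The next statement is the standard argument of Milgrom and Weber [1985] in our setting.

**Proposition 1.** *If $\pi$ has a density with respect to the product of its marginals $\pi_i$, then $\mathrm{val}(\Sigma)\le\mathrm{val}_{\rm fin}$. This covers every scheme with countably many types.*

*Proof.* Take increasing finite partitions generating the $\sigma$-algebra of each $T_i$. Let $\Sigma_k$ tell each agent only his cell in the $k$th partition, and offer him the average contract on that cell. Choose an equilibrium $\sigma^k$ of $\Sigma_k$ with $\Pr[\varphi]\le\mathrm{val}_{\rm fin}+1/k$. Along a subsequence, each $\sigma_i^k$ converges weak\* in $L^\infty(\pi_i)$ to a strategy $\sigma_i$.

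For every action profile $(v_i)$ and every $f\in L^1(\bigotimes_i\pi_i)$, the integral of $f(t)\prod_i\sigma_i^k(v_i\mid t_i)$ converges to the corresponding integral for $\sigma$. Indeed, this holds for product functions $f$, and these span a dense subspace. The averaged contracts also converge in $L^1$.

Hence $\Pr[\varphi]$ and all expected utilities converge. So does the utility of any deviation measurable with respect to one of the partitions. Such deviations are dense, so $\sigma$ is an equilibrium of $\Sigma$ with $\Pr[\varphi]\le\mathrm{val}_{\rm fin}$. ∎

**Example 1.** Each of two agents has observable variables $p_i\in\{0,1\}$ and $s_i\in\{\pm1\}$, and hidden variables $h_i\in\{0,1\}$ and $a_i\in\{\pm1\}$. Agent $i$ *works* if $h_i=1$ and *shirks* otherwise. The objective is $h_1\wedge h_2$.

Let $f_1=1$ if $p_1=p_2$ and $f_1=0$ otherwise, and let $f_2=1-f_1$. With $j$ denoting the other agent, put $c_i=32-w_i$, where
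$$w_i=h_i(32h_j-2+a_i)+(1-h_i)(1-h_j)\,f_i\,a_i\,(2s_ia_j+1).$$

**Theorem 1.** *Consider any game obtained from Example 1 by changing each cost by at most $1/10$. Then $\mathrm{val}_{\rm fin}=0$. Yet some scheme has a unique equilibrium up to null sets, and in it both agents work. Thus $\mathrm{val}_{\rm all}=1$.*

*Proof.* Given a finite scheme, forbid working and take a Nash equilibrium of the resulting finite game. Against an opponent who always shirks, working gives $w_i\le-1$. Shirking with the same observable values and the better sign $a_i$ gives expected $w_i\ge0$ and the same payment. So the profile remains an equilibrium when working is allowed, and $\mathrm{val}_{\rm fin}=0$.

For the second claim, let types be pairs $(k,\omega)\in\mathbb Z_4\times\{\pm1\}^{\mathbb N}$, with the uniform measure $\nu$. Agent 1 holds the types with even $k$ and agent 2 those with odd $k$. The *parent* of $(k,\omega)$ is $(k+1,\omega_1\omega_2\cdots)$, so each type has two children.

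The principal draws a type from $\nu$, gives it to its holder, and gives its parent to the other agent. She pays type $(k,\omega)$ the amount $40$ if $p_i=\lfloor k/2\rfloor$ and $s_i=\omega_0$, and nothing otherwise. Every best response obeys this instruction. A type then faces its parent with probability $1/2$, in which case $f_i=1$. It faces each child with probability $1/4$, in which case $f_i=0$. Obeying and working with $a_i=1$ is an equilibrium.

Now take any equilibrium. After discarding a null set closed under parents and children, every type best responds. Call a type *idle* if it shirks with probability greater than $1/2$.

If a type has a parent or child that is not idle, its opponent works with probability at least $1/8$. Working with $a_i=1$ then gives expected $w_i\ge3$, while shirking gives at most $3/2$. Such a type works surely. Hence a type is idle exactly when its parent is.

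For an idle type $t$, let $u>1/2$ be its probability of shirking, and let $m$ be its mean of $(1-h)a$. A child of $t$ with $\omega_0=s$ gets expected $w_i=a(2sm+u)/2$ from shirking with sign $a$. Call an idle type *decided* if it uses only one sign when it shirks. Then:

- At least one child of $t$ has $2sm+u\ge u>1/2$, and so is decided.
- If $t$ is decided with sign $b$, then $2sm+u=u(2sb+1)$. Both children are then decided, each with sign $sb$.

So every undecided idle type has an undecided idle parent, and that parent has at most one such child. The measure of these types is therefore at most half of itself, and is zero.

Let $F$ be the sign on decided types and $0$ elsewhere. Almost everywhere, and for every $n$,
$$F(k,\omega)=\omega_0\cdots\omega_n\,F(k+n+1,\omega_{n+1}\omega_{n+2}\cdots).$$
Averaging over $\omega_n$ shows that $F(k,\cdot)$ is orthogonal to every function of $\omega_0,\dots,\omega_{n-1}$. Thus $F=0$ almost everywhere, and almost no type is idle. Almost every type therefore works surely, and it does so with $a_i=1$. ∎

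Almost every connected component of this type space is a tree. On each such tree, signs can be chosen so that everyone shirks and best responds. These choices merely fail to fit together measurably. We next obtain a gap that does not rely on this.

## 5 Contract Design with a Continuum of Offers

Call a scheme *regular* if it uses finitely many different contracts and its types are measurable functions $t_i(\omega)$ of a *state* $\omega$, drawn from a standard probability space, such that:

- the fibres of each $t_i$ have bounded finite size; and
- given $t_i$, the state is uniform on the fibre.

The *network* of a regular scheme has the states as vertices, labelled by their contracts. Two states are joined by an $i$-edge if they give agent $i$ the same type. Rooted at a random state, this is a unimodular random network. It is *sofic* if there are finite labelled graphs whose distributions of balls converge to its own at every radius.

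In a regular scheme a type's expected utility is a finite average, so best responses make sense without measurability. We say the scheme *secures $\varphi$ locally* if there is an $r$ with the following property. For every state $\omega$ and every assignment of mixed actions to types, if all types at states within distance $r$ of $\omega$ best respond, then $\varphi$ holds at $\omega$ with probability $1$.

**Proposition 2.** *Suppose a regular scheme secures $\varphi$ locally. Then:*

1. *Every equilibrium has $\Pr[\varphi]=1$.*
2. *For every $\varepsilon'>0$ there is $\delta>0$ such that every $\delta$-equilibrium has $\Pr[\varphi]\ge1-\varepsilon'$.*
3. *If the network is sofic, then $\mathrm{val}_{\rm fin}=1$.*

*Proof.* Let $m$ bound the fibre sizes. Saturating a set of states by the fibres of $t_i$ multiplies its probability by at most $m$. So the $r$-neighbourhood of a set of probability $q$ has probability $O(q)$. Taking $q=0$ gives (1).

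There are finitely many labelled balls of radius $r+1$, and mixed actions range over compact sets. Hence there is $\delta'>0$ such that $\varphi$ has probability at least $1-\varepsilon'/2$ at $\omega$ whenever no type within distance $r$ can gain more than $\delta'$. In a $\delta$-equilibrium, the types of any one agent that can gain more than $\delta'$ have probability at most $\delta/\delta'$. Taking $\delta$ small gives (2).

For (3), turn each approximating graph into a scheme whose state is a uniform vertex. The type of $i$ is the vertex's component in the $i$-edges, if that is a clique on which $i$'s contract is constant. Otherwise it is the vertex itself. At any vertex whose $(r+3)$-ball occurs in the network, $\varphi$ holds in every equilibrium. The fraction of such vertices tends to $1$. ∎

We can now state the main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are a two-agent game, an observable set and an objective $\varphi$ such that:*

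1. *Some regular scheme, with payments at most $\varepsilon$, has a pure equilibrium and secures $\varphi$ locally.*
2. *Every finite scheme, whatever its payments, has a possibly mixed equilibrium with $\Pr[\varphi]<\varepsilon$.*

*In particular, $\mathrm{val}_{\rm all}=1$ and $\mathrm{val}_{\rm fin}\le\varepsilon$.*

By Proposition 2(3), this theorem implies that non-sofic unimodular networks exist. Any proof of it must therefore refute the Aldous–Lyons conjecture or use its refutation.

### An Action without Finite Models

Let $\mathcal F(S)$ be the free group on a finite set $S$. A *subgroup test* is a probability distribution over finitely many conditions on a subgroup $H\le\mathcal F(S)$. Each condition depends only on which of finitely many words lie in $H$.

The *sofic value* of a test is the supremum of its acceptance probability when $H$ is the stabiliser of a uniform point in a finite action. Its *ergodic value* is the supremum over all conjugation-invariant random subgroups, which is attained by compactness. We use four known results.

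- **(R1)** From a Turing machine one can compute a rational test whose sofic value is $1$ if the machine halts and less than $1$ otherwise [Bowen et al., 2024, Main Theorem II and Theorem 7.4; Bowen et al., 2025, Theorem 1.1].
- **(R2)** From a rational test one can compute a non-increasing sequence converging to its ergodic value [Bowen et al., 2024, Theorem 1.10].
- **(R3)** Every invariant random subgroup of $\mathcal F(S)$ is distributed as the stabiliser of a random point in a measure-preserving Borel action on a standard probability space [Abért et al., 2014].
- **(R4)** A Borel graph of bounded degree has a proper Borel colouring with finitely many colours [Kechris et al., 1999].

We write group actions on the right.

**Proposition 3.** *There are finite sets $S$ and $K\subset\mathcal F(S)$, a family $\mathcal A$ of subsets of $K$, a number $\lambda>0$, and a measure-preserving Borel action on a standard probability space $X$, such that:*

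1. *Every $x\in X$ satisfies $\{w\in K:xw=x\}\in\mathcal A$.*
2. *In every finite action, at least a fraction $\lambda$ of the points violate this condition.*

*Proof.* If every non-halting machine gave a test of ergodic value less than $1$, then (R1) and (R2) would semi-decide non-halting. So some test has ergodic value $1$ and sofic value $1-\lambda<1$.

Let $K$ contain the words used by this test. Let $\mathcal A$ consist of the subsets of $K$ that satisfy all its conditions of positive probability. This gives (2). For (1), apply (R3) to an optimal random subgroup and discard an invariant null set. ∎

Fix these objects. Put $D=\{1\}\cup S\cup S^{-1}$ and $n=|D|$. Enlarging $K$ and adjusting $\mathcal A$, we may assume $D\subseteq K$.

Apply (R4) to the graph joining $y$ to $yw^{-1}w'$, for $w,w'\in K$, whenever these points differ. This gives a finite Borel colouring $\chi$ of $X$ with
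$$\chi(xw)=\chi(xw')\iff xw=xw'\qquad(w,w'\in K).$$
The *label* of $x$ is $\ell(x)=(\chi(xw))_{w\in K}$. Let $L$ be the finite set of labels that occur. For every $a\in L$, the set $\mathrm{Fix}(a)=\{w\in K:a_w=a_1\}$ belongs to $\mathcal A$.

### Testing a System of Beliefs

A *finite belief system* consists of:

- a finite set $V$ with a positive probability vector $p$;
- a labelling $\ell:V\to L$; and
- a non-negative matrix $Q$ that is self-adjoint on $L^2(p)$ and satisfies $Q\mathbf 1\le\mathbf 1$.

The types of two agents in a finite scheme, labelled in any way, form such a system. There $Q(v,\cdot)$ is the belief of $v$ about its opponent.

*Terms* are built from a symbol $z$ and the constant $\mathbf 1$ by addition, multiplication by a rational-valued function of the label, and application of $Q$. Given $z:V\to[-1,1]$, a term $g$ evaluates to a function $g[z]$ on $V$. A term is *guarded* if every occurrence of $z$ lies inside a $Q$.

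Let $\mathbf 1_a$ be the indicator of label $a$, and let $M_a$ be multiplication by it. For $d\in D$ define
$$T_d=\sum_{a,b\in L}\tau_d(a,b)\,M_aQM_b,\qquad \tau_d(a,b)=\frac{n\cdot[\,b_1=a_d\,]}{|\{d'\in D:a_{d'}=a_d\}|}.$$
Its adjoint is $T_d^*=\sum_{a,b}\tau_d(a,b)M_bQM_a$. For $s\in S$, put
$$P=A_1=T_1T_1^*,\qquad A_s=T_sT_1^*,\qquad A_{s^{-1}}=A_s^*.$$
For a longer reduced word $w$, let $A_w$ be the product of the operators of its letters.

The *checks* are the following finitely many guarded terms.

- **(C1)** $A_d\mathbf 1-\mathbf 1$, for $d\in\{1\}\cup S$.
- **(C2)** $(A_dA_d^*-P)z$ and $(A_d^*A_d-P)z$, for $d\in\{1\}\cup S$.
- **(C3)** $M_a(A_w-P)z$, for $a\in L$ and $w\in\mathrm{Fix}(a)$.
- **(C4)** $M_a\big((P-A_w)\mathbf 1_a-\mathbf 1\big)$, for $a\in L$ and $w\in K\setminus\mathrm{Fix}(a)$.

Terms can also be evaluated pointwise in the infinite *intended system*:
$$V=X\times\{1,2\},\qquad \ell(x,i)=\ell(x),\qquad Qf(x,i)=\frac1n\sum_{d\in D}f(xd,3-i).$$

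**Proposition 4.** *In the intended system, every check vanishes at every point, for every function $z$.*

*Proof.* The weight $\tau_d(\ell(x),\ell(xd'))$ is non-zero exactly when $xd'=xd$, and its denominator counts these $d'$. So $T_df(x,i)=f(xd,3-i)$.

As $D$ is closed under inverses, equally many of its elements lead from $x$ to $y$ as from $y$ to $x$. The same computation therefore gives $T_d^*f(y,i)=f(yd^{-1},3-i)$.

Hence $P$ is the identity and $A_wf(x,i)=f(xw,i)$. This settles (C1)–(C3). For (C4), suppose $\ell(x)=a$ and $w\notin\mathrm{Fix}(a)$. Then $\chi(xw)\ne\chi(x)$, so $\ell(xw)\neq a$. ∎

**Proposition 5.** *There is $\eta>0$ such that, in every finite belief system, some check $g$ and some $z\in\{\pm1\}^V$ satisfy $\sum_vp(v)\,|g[z](v)|\ge\eta$.*

The full proof is in Section 7. It shows that if all checks are small, then $P$ is close to averaging over the blocks of a partition, and each $A_s$ nearly permutes those blocks. This yields a finite action that contradicts Proposition 3(2).

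To control errors, give each term an integer *weight*:
$$b(z)=b(\mathbf 1)=1,\quad b(g+g')=b(g)+b(g'),\quad b(fg)=\max(1,\lceil\max|f|\rceil)\,b(g),\quad b(Qg)=2b(g).$$
Then $|g[z]|\le b(g)$. Let $C$ be the largest weight of a check.

Restricting $Q$ to a non-empty $U\subseteq V$ and renormalising $p$ gives another finite belief system. Write $g^U[z]$ for evaluation there. Then
$$\sum_{v\in U}p(v)\,\big|g[z](v)-g^U[z](v)\big|\ \le\ b(g)\,\langle\mathbf 1_U,Q\mathbf 1_{V\setminus U}\rangle.\tag{1}$$
This follows by induction on $g$. Applying $Q$ does not increase the $L^1$ error already present on $U$. The values of $g[z]$ outside $U$ add at most $b(g)\langle\mathbf 1_U,Q\mathbf 1_{V\setminus U}\rangle$.

### The Reporting Game

Fix an integer $R\ge10C/(\eta\varepsilon)$ and put $\beta=1/R$. An action of either agent consists of a label in $L$ and, for each *layer* $j=1,\dots,R$:

- a sign $z_j\in\{\pm1\}$;
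- for each subterm $Qg$ of a check, a report $r_{j,g}\in\beta\mathbb Z\cap[-b(g),b(g)]$;
- a report $q_j\in\beta\mathbb Z\cap[0,1]$.

Each component is encoded by its own Boolean variables, through any surjection onto its range. Only the variables encoding labels are observable.

An action gives each subterm $g$ a *declared value* $\tilde g_j$ in layer $j$. To compute it, use the action's own label, read $z$ as $z_j$, and read each outermost subterm $Qg'$ as $r_{j,g'}$. Thus $|\tilde g_j|\le b(g)$.

An action also determines *alarm* bits. Put $\mathrm{al}_0=0$. Put $\mathrm{al}_j=1$ exactly when $\mathrm{al}_{j-1}=1$, or $q_j>0$, or $|\tilde g_j|>C\beta$ for some check $g$.

Write "opp" for quantities computed from the opponent's action. An agent's cost is
$$\sum_{j=1}^R\Big[\big(q_j-\mathrm{al}_{j-1}^{\rm opp}\big)^2+\sum_{Qg}\big(r_{j,g}-\tilde g_j^{\,\rm opp}\big)^2\Big].$$
The objective $\varphi$ says that agent 1 has $\mathrm{al}_R=0$.

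An agent's cost does not depend on his own label or signs. His reports are optimal exactly when each is a grid point nearest to the expectation of its target. Once all labels and signs are fixed, optimal reports can be assigned to all types by recursion on layers and subterms.

**Proposition 6.** *Consider the intended system, or a finite belief system with $Q\mathbf 1=\mathbf 1$. Suppose each $v$ plays a mixed action with label $\ell(v)$, and uses only reports that are optimal against an opponent drawn from $Q(v,\cdot)$. Let $z_j(v)$ be its mean sign in layer $j$. Then for each check $g$, every action played by $v$ satisfies*
$$\big|\tilde g_j-g[z_j](v)\big|\le C\beta.$$
*The hypothesis is needed only within $h$ steps of $v$, where $h$ is the greatest nesting depth of $Q$ in a check.*

*Proof.* We show by induction on subterms that the mean of $\tilde g_j$ at $v$ is within $b(g)\beta$ of $g[z_j](v)$. We also show that, for guarded $g$, the bound holds for every action played.

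For $z$ and $\mathbf 1$ the error is zero. Sums and label multiples preserve the bounds, because the label is deterministic. For $Qg$, the expected target is within $b(g)\beta$ of $(Qg)[z_j](v)$, and every optimal report is within $\beta$ of that expectation. The total error is at most $b(Qg)\beta$. ∎

*Proof of Theorem 2.* **Part 1.** Draw a state $(x,d)\in X\times D$, with $d$ uniform and independent of $x$. Agent 1 has type $x$ and agent 2 has type $xd$. A type $y$ is paid $\varepsilon$ for choosing label $\ell(y)$, and nothing otherwise. Since the action on $X$ preserves measure, this scheme is regular and its beliefs are those of the intended system.

Instructed labels, signs $+1$ and optimal reports, with ties broken downwards, form a measurable pure equilibrium.

Now consider any assignment of mixed actions. Every best response uses the instructed label and optimal reports. By Propositions 4 and 6, if all types within $h$ steps of $v$ best respond, then $v$ never declares $|\tilde g_j|>C\beta$ for a check $g$.

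We claim that $v$ has $\mathrm{al}_j=0$ surely whenever all types within $h+j$ steps of it best respond. By induction, $v$ and its possible opponents have $\mathrm{al}_{j-1}=0$ surely. So the only optimal report is $q_j=0$, and the claim follows. Taking $j=R$ shows that the scheme secures $\varphi$ locally.

**Part 2.** Fix a finite scheme. Take a mixed equilibrium of the finite Bayesian game in which the agents choose only their observable variables and care only about payments.

Let $V$ consist of the triples (agent, type, observable valuation) that occur with positive probability, and let $p$ be half that probability. Label each triple by the label its valuation encodes. Let $Q$ give the conditional distribution of the opponent's triple. This is a finite belief system with $Q\mathbf 1=\mathbf 1$.

Any signs $z_1,\dots,z_R:V\to\{\pm1\}$, completed by optimal reports, now give an equilibrium of the full game. Indeed, an agent's observable variables affect his utility only through his payment, his reports affect it only through his cost, and his signs do not affect it.

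We choose the signs layer by layer. Let $U$ be the set of triples with $\mathrm{al}_{j-1}=0$, and suppose $p(U)\ge\varepsilon/2$. We show that some $z_j$ raises the alarm on a subset of $U$ of mass at least $\beta$.

*Case 1: the set $\{v\in U:Q\mathbf 1_{V\setminus U}(v)\ge\beta\}$ has mass at least $\beta$.* All its members report $q_j>0$, so any $z_j$ will do.

*Case 2: that set has mass less than $\beta$.* Then $\langle\mathbf 1_U,Q\mathbf 1_{V\setminus U}\rangle\le2\beta$. Apply Proposition 5 to the restriction to $U$. This gives a check $g$ and signs $z_j$ on $U$, which we extend by $+1$. By (1),
$$\sum_{v\in U}p(v)\,|g[z_j](v)|\ \ge\ \eta\varepsilon/2-2C\beta\ \ge\ 3C\beta.$$
Since $|g[z_j]|\le C$, we have $|g[z_j]|>2C\beta$ on a subset of $U$ of mass at least $\beta$. By Proposition 6, $|\tilde g_j|>C\beta$ on that subset, so the alarm is raised there.

As $R\beta=1$, the triples with $\mathrm{al}_R=0$ have mass less than $\varepsilon/2$. Hence $\Pr[\varphi]<\varepsilon$. ∎

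### One Observable Variable and Information Design

Labels can also be conveyed through beliefs about a single bit.

**Corollary 1.** *For every $\varepsilon\in(0,1)$:*

1. *Theorem 2 also holds for a three-agent game with $|\mathcal O|=1$, and the equilibrium in its second part can then be taken pure.*
2. *There are a finite two-receiver game with a uniform binary state and a $\{0,1\}$-valued designer payoff with the following property. Every finite information structure has a pure equilibrium worth less than $\varepsilon$ to the designer. Some information structure has a pure equilibrium and is worth $1$ in all its equilibria.*

*Proof.* Number the labels $1,\dots,m$ and hide all variables of agents 1 and 2. Add a third agent, with zero costs, who controls the only observable variable $\theta\in\{0,1\}$. Agents 1 and 2 now choose an extra sign $\sigma$ along with their label $a$, and bear the extra cost
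$$\Big(\frac12+\frac{\sigma a}{2mn}-\theta\Big)^2.$$

Draw $(x,d)$ as before, together with independent uniform $\sigma\in\{\pm1\}$ and $u\in\{1,\dots,2m\}$. Agents 1 and 2 have types $(x,\sigma)$ and $(xd,\sigma)$ and are not paid. Agent 3 learns the whole state. He is paid $\varepsilon$ for obeying the rule that $\theta=1$ exactly when $u\le m+\sigma\ell(x)[d=1]$.

This scheme is regular. If agent 3 obeys, a type $(y,\sigma)$ of agent 1 or 2 assigns probability $1/2+\sigma\ell(y)/(2mn)$ to $\theta=1$. Its unique optimal label is thus $\ell(y)$, and Part 1 proceeds as before.

Under a finite scheme, give each type of agent 3 a payment-maximising value of $\theta$. The other agents cannot affect their own payments, so give each of their types an optimal pair $(a,\sigma)$. Part 2, applied to their labelled types, now yields a pure equilibrium. This proves (1).

In the scheme above $\theta$ is uniform. Treating it as the state of nature and deleting agent 3, the same two arguments prove (2). ∎

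## 6 Concluding Remarks

With private offers, a finite principal-agent Boolean game can pose a design problem that no sequence of finite schemes approximates. A method that searches over finite schemes, countable schemes or schemes with densities may find that the objective is almost unattainable, when it can be secured with certainty and arbitrarily small payments. Among regular schemes that secure the objective locally, such a gap requires a non-sofic network.

The two theorems have different limitations. Theorem 1 is explicit and survives changes to the costs, but relies on measurability. Theorem 2 does not rely on measurability, but its game is not explicit, and its second part uses the agents' exact indifference between signs. We do not know whether a gap with local security can hold on an open set of cost functions.

## References

- M. Abért, Y. Glasner and B. Virág. Kesten's theorem for invariant random subgroups. *Duke Mathematical Journal*, 2014.
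- D. Aldous and R. Lyons. Processes on unimodular random networks. *Electronic Journal of Probability*, 2007.
- D. Bergemann, S. Morris and R. Veiel. A strategic topology on information structures. arXiv:2411.09149, 2024.
- L. Bowen, M. Chapman, A. Lubotzky and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024.
- L. Bowen, M. Chapman and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2025.
- F. Cacciamani, M. Bernasconi, M. Castiglioni and N. Gatti. Multi-agent contract design beyond binary actions. arXiv:2402.13824, 2024.
- E. Dekel, D. Fudenberg and S. Morris. Topologies on types. *Theoretical Economics*, 2006.
- M. Halac, E. Lipnowski and D. Rappoport. Rank uncertainty in organizations. *American Economic Review*, 2021.
- P. Harrenstein, P. Turrini and M. Wooldridge. Characterising the manipulability of Boolean games. *IJCAI*, 2017.
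- Z. Hellman. A game with no Bayesian approximate equilibria. *Journal of Economic Theory*, 2014.
- D. Hyland, J. Gutierrez and M. Wooldridge. Principal-agent Boolean games. *IJCAI*, 2023. arXiv:2305.10334.
- A. Kechris, S. Solecki and S. Todorčević. Borel chromatic numbers. *Advances in Mathematics*, 1999.
- G. Kun. On sofic approximations of property (T) groups. Preprint, 2016.
- G. Kun and A. Thom. Inapproximability of actions and Kazhdan's property (T). Preprint, 2019.
- P. Milgrom and R. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 1985.
- S. Morris, D. Oyama and S. Takahashi. Implementation via information design in binary-action supermodular games. *Econometrica*, 2024.
- R. Myerson. Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics*, 1982.
- *Public vs private communication in Bayesian games.* arXiv:2612.43542.
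- R. S. Simon. Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel Journal of Mathematics*, 2003.
- R. S. Simon and G. Tomkowicz. A Bayesian game without ε-equilibria. *Israel Journal of Mathematics*, 2018.
- M. Wooldridge, U. Endriss, S. Kraus and J. Lang. Incentive engineering for Boolean games. *Artificial Intelligence*, 2013.

## 7 Supplementary Material

**Proposition 5.** *There is $\eta>0$ such that, in every finite belief system, some check $g$ and some $z\in\{\pm1\}^V$ satisfy $\sum_vp(v)\,|g[z](v)|\ge\eta$.*

*Proof.* Suppose not. Then there is a sequence of finite belief systems in which $\|g[z]\|_1=o(1)$ for all checks $g$ and all signs $z$. Every $o(1)$ below refers to this sequence and is uniform in the functions and sets under discussion. Checks are affine in $z$, so the bound extends to $z\in[-1,1]^V$.

We may assume $p$ is rational. Otherwise, take a nearby rational $p'$ and replace $Q(u,v)$ by $c\,p(u)Q(u,v)/p'(u)$, where $c=\min_vp'(v)/p(v)$. This is again a belief system, and the checks change arbitrarily little.

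For an operator $A$, put
$$\|A\|=\max_{|f|\le1}\|Af\|_1=\max_{|f|,|f'|\le1}\langle f',Af\rangle.$$
Write $A\approx A'$ if $\|A-A'\|=o(1)$. For functions, $\approx$ means that the $L^1$ distance is $o(1)$.

Let $k=n^2$. For $d\in D$, the operator $A_d$ is non-negative, with $A_d\mathbf 1\le k$ and $A_d^*\mathbf 1\le k$. It therefore has norm at most $k$ on both $L^1$ and $L^\infty$. So $\approx$ is preserved by adjoints, and by multiplication on either side by a fixed $A_w$ or a conditional expectation.

Checks (C1) and (C2) with $d=1$ give $P\mathbf 1\approx\mathbf 1$ and $P^2\approx P$. Define symmetric edge weights and boundaries by
$$e(u,v)=p(u)P(u,v),\qquad \partial W=e(W,V\setminus W).$$

**Step 1: functions in the range of $P$ vary little along edges.** Let $|f|\le1$ and $g=Pf$. Then
$$\sum_{u,v}e(u,v)\big(g(u)-g(v)\big)^2=2\langle g^2,P\mathbf 1-\mathbf 1\rangle+2\langle g,(P-P^2)f\rangle=o(1).$$
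The total edge weight is at most $k$. By Cauchy–Schwarz there is a positive $\delta=o(1)$ with
$$\sum_{u,v}e(u,v)\,|Pf(u)-Pf(v)|\le\delta\qquad\text{whenever }|f|\le1.\tag{2}$$
Put $\alpha=\sqrt\delta$.

**Step 2: a partition into blocks.** Start with $V_1=V$. While $V_j$ is non-empty, choose a non-empty $G_j\subseteq V_j$ of least mass subject to
$$e(G_j,V_j\setminus G_j)\le\alpha\,p(G_j),$$
and put $V_{j+1}=V_j\setminus G_j$. A choice exists because $V_j$ itself qualifies. The *blocks* $G_j$ partition $V$, and $\sum_j\partial G_j\le2\alpha$.

For any $W\subseteq V$, minimality applied to $W\cap V_j$ gives
$$p(W)<p(G_j)\ \Longrightarrow\ \alpha\,p(W\cap G_j)\le\partial W.\tag{3}$$

Let $E$ be the operator that averages over blocks, and let $g_j=P\mathbf 1_{G_j}$. Then
$$\sum_j\|g_j-\mathbf 1_{G_j}\|_1\le\|P\mathbf 1-\mathbf 1\|_1+2\sum_j\partial G_j=o(1).\tag{4}$$
Hence $PE\approx E$, and taking adjoints gives $EP\approx E$.

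**Step 3: nearby sets with much smaller boundary.** For $t\in[1/3,2/3]$, put $G_j'=\{g_j>t\}$ and $d_j=p(G_j\triangle G_j')$. By (4), $\sum_jd_j=o(1)$ for every such $t$. Since $\sum_jg_j\le k$, at most $3k$ of the $g_j$ exceed $1/3$ at any one point.

Choose $t$ uniformly. A pair $u,v$ can be separated by $G_j'$ for at most $6k$ indices $j$, each with probability at most $3|g_j(u)-g_j(v)|$. For $f=\sum_j\xi_j\mathbf 1_{G_j}$ with independent uniform signs $\xi_j$, Jensen's inequality gives
$$\max_j|g_j(u)-g_j(v)|\le\mathbb E\,|Pf(u)-Pf(v)|.$$
Sum over pairs with weights $e(u,v)$, which counts each boundary twice, and use (2). It follows that we can fix a $t$ for which $\sum_j\partial G_j'\le9k\delta$.

**Step 4: sets with small boundary are nearly unions of blocks.** Let $Z\subseteq V$ and $m_j=\min\{p(G_j\cap Z),\,p(G_j\setminus Z)\}$. We claim that
$$m_j\le d_j+\frac{\partial G_j'+e(G_j'\cap Z,\ G_j'\setminus Z)}{\alpha}.$$
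This is clear if $d_j\ge p(G_j)$. Otherwise $p(G_j')<2p(G_j)$, so one of $G_j'\cap Z$ and $G_j'\setminus Z$, say $W$, has mass less than $p(G_j)$. Now $m_j\le d_j+p(W\cap G_j)$, and $\partial W$ is at most the numerator above. The claim follows from (3).

Each point lies in at most $3k$ of the sets $G_j'$. Summing over $j$ therefore gives
$$\|\mathbf 1_Z-E\mathbf 1_Z\|_1\le2\sum_jm_j\le o(1)+\frac{6k\,\partial Z}{\alpha}.\tag{5}$$

**Step 5: $P\approx E$.** Let $|f|\le1$ and $g=Pf$. Then $g=-k+\int_{-k}^k\mathbf 1_{\{g>t\}}\,dt$, and $\int_{-k}^k\partial\{g>t\}\,dt\le\delta$ by (2). Integrating (5) over these level sets gives
$$\|g-Eg\|_1\le o(1)+6k\delta/\alpha=o(1).$$
Thus $P\approx EP\approx E$.

**Step 6: each generator nearly matches blocks to blocks.** Fix $s\in S$ and write $A=A_s$. By (C2) and Step 5, $A^*A\approx E\approx AA^*$. By (C1), $A\mathbf 1\approx\mathbf 1$, and so $A^*\mathbf 1\approx A^*A\mathbf 1\approx\mathbf 1$.

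For $|f|\le1$ and $f'=f-Ef$, we have
$$\|Af'\|_2^2=\langle f',Ef'\rangle+o(1)=o(1).$$
So $A\approx AE$, and likewise $A^*\approx A^*E$. Taking adjoints gives $A^*\approx EA^*$ and $A\approx EA$.

For blocks $G,H$, define the flow $F(G,H)=\langle\mathbf 1_G,A\mathbf 1_H\rangle$. Let $\rho(G)$ be its row sums and $\rho'(H)$ its column sums. Then $\rho,\rho'\le kp$, and
$$\sum_G|\rho(G)-p(G)|=o(1),\qquad\sum_H|\rho'(H)-p(H)|=o(1).\tag{6}$$

If $f$ is constant on blocks with values $\pm1$, then $\|EAf\|_2^2=\|Af\|_2^2+o(1)=1+o(1)$. Averaging over independent uniform signs gives
$$\sum_{G,H}\frac{F(G,H)^2}{p(G)}=1+o(1).$$
Omit the terms with zero flow. Replacing $p(G)$ by $\rho(G)$ changes this sum by at most $k\sum_G|\rho(G)-p(G)|=o(1)$. The total flow is $1+o(1)$, so
$$\sum_{G,H}F(G,H)\Big(1-\frac{F(G,H)}{\rho(G)}\Big)=o(1).$$
Every summand is non-negative. The same argument for $A^*$ gives the same estimate with $\rho'(H)$ in place of $\rho(G)$.

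Call $(G,H)$ *matched*, and write $H=G^+$, if $F(G,H)$ exceeds both $\rho(G)/2$ and $\rho'(H)/2$. Then $G\mapsto G^+$ is a partial injection. By the two estimates, unmatched pairs carry total flow $o(1)$. With (6), this gives
$$\sum_G|p(G)-F(G,G^+)|=o(1),\qquad\sum_G\min\{p(G),p(G^+)\}=1-o(1),\tag{7}$$
where the sums run over the blocks for which $G^+$ is defined.

**Step 7: a finite action.** Choose a positive integer $J$ such that every $Jp(G)$ is an integer. Let
$$Y=\{(G,m):G\text{ is a block},\ 1\le m\le Jp(G)\}.$$
For each $s\in S$, put $(G,m)s=(G^+,m)$ whenever the right side is defined and lies in $Y$. By (7), this covers all but an $o(1)$ fraction of $Y$. Extend it arbitrarily to a permutation. These permutations define an action of $\mathcal F(S)$ on $Y$.

For a function $f$ on $V$, let $\bar f(G,m)$ be its mean on $G$. We claim that, for $|f|\le1$ and uniform $y\in Y$,
$$\mathbb E\,\big|\overline{A_sf}(y)-\bar f(ys)\big|=o(1).$$
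Since $A_s\approx A_sE$, we may take $f$ constant on blocks. Apart from the $o(1)$ fraction of uncovered points, the expectation is at most
$$\sum_G\Big|\sum_HF(G,H)f(H)-p(G)f(G^+)\Big|.$$
This is $o(1)$, by (7) and the bound on unmatched flow. Exchanging rows and columns proves the same claim for $s^{-1}$.

Now draw $v$ from $p$, and draw $y$ uniformly among the points of $Y$ over the block of $v$. Then $y$ is uniform on $Y$. Induction on word length, together with $A_w\approx EA_w$, gives
$$\mathbb E\,\big|A_wf(v)-\bar f(yw)\big|=o(1)\qquad(w\in K,\ |f|\le1).\tag{8}$$
The case $w=1$ is Step 5. Also, $y$ and $yw$ have the same second coordinate with probability $1-o(1)$.

**Step 8: the labels describe the stabilisers.** Fix $a\in L$ and $w\in K$.

Suppose $w\in\mathrm{Fix}(a)$. By (C3) and (8), for every $z$,
$$\mathbb E\big[\mathbf 1_a(v)\,|\bar z(yw)-\bar z(y)|\big]=o(1).$$
Average this over independent uniform signs on the blocks. It follows that, with probability $1-o(1)$, either $\ell(v)\ne a$ or $y$ and $yw$ lie over the same block. Their second coordinates also agree with probability $1-o(1)$. Hence $\Pr[\ell(v)=a,\ yw\ne y]=o(1)$.

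Suppose instead $w\notin\mathrm{Fix}(a)$. By (C4) and (8),
$$\mathbb E\big[\mathbf 1_a(v)\,\big|\overline{\mathbf 1_a}(y)-\overline{\mathbf 1_a}(yw)-1\big|\big]=o(1).$$
The absolute value equals $1$ when $yw=y$. Hence $\Pr[\ell(v)=a,\ yw=y]=o(1)$.

As $L$ and $K$ are finite, with probability $1-o(1)$ we have
$$\{w\in K:yw=y\}=\mathrm{Fix}(\ell(v))\in\mathcal A.$$
Since $y$ is uniform in a finite action, this contradicts Proposition 3(2). ∎
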